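# The Price of the Horizon in Markov Games with a Hidden Opponent: Polynomial Lower Bounds and Matching Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

When the total reward of an episode is normalized, a long horizon costs nothing in time-homogeneous tabular MDPs. Li & Yang (2023) showed the same for zero-sum Markov games learned by self-play. We prove that this fails against an opponent whose actions are not observed, and we determine the correct rates. Consider $K$ episodes of length $H$, with regret measured against the Nash value. Up to logarithms and polynomial factors in the numbers of states and actions, the minimax regret under expected boundedness is $\min\{K,\sqrt{HK}\}$ for signed rewards and $\min\{K^{2/3},\sqrt{HK}\}$ for nonnegative rewards. Horizon-free learning is therefore impossible in the first case. In the second it is possible, but only at rate $K^{2/3}$. For $K\ge H^5$, regret $\Omega(\sqrt{HK})$ is already forced by turn-based games with seven states and known nonnegative rewards that sum to at most one. Both upper bounds come from one algorithm, which plans with quantiles over candidate games.

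## 1. Introduction

Jiang & Agarwal (2018) conjectured that reinforcement learning must pay polynomially for the horizon $H$ even when the total reward is at most one. For time-homogeneous tabular MDPs the conjecture is false (Wang et al., 2020), and even $\log H$ can be removed (Li et al., 2022; Zhang et al., 2022). Li & Yang (2023) asked whether this carries over to noisy rewards and to multi-agent systems. They introduced *expected boundedness*, which allows stochastic rewards of either sign, and obtained horizon-independent sample complexity for zero-sum games.

Their learner controls and observes both players. A single agent in a multi-agent system often does neither. It sees states, its own actions and its rewards, and it tries to earn the value of the game against whoever is playing. This is the setting of Tian et al. (2021). The known regret bounds for it are polynomial in $H$. To our knowledge, it was open whether any such dependence is necessary for time-homogeneous games with normalized rewards.

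We settle the polynomial dependence on $H$ and $K$. Our contributions are as follows.

1. We prove an $\Omega(\sqrt{HK})$ lower bound for $K\ge H^5$ in games of constant size, under the reward normalization of Jiang and Agarwal. The horizon thus appears in the leading term and cannot be moved into a polynomial burn-in.
2. For signed rewards, we show that the minimax regret is $\min\{K,\sqrt{HK}\}$. Even a small constant average regret needs $\Omega(H)$ episodes.
3. For nonnegative rewards, we show that it is $\min\{K^{2/3},\sqrt{HK}\}$. The upper bound appears to be the first in this setting with only logarithmic dependence on $H$.

*Table 1. Dependence on $H$ and $K$ (or accuracy $\epsilon$), omitting logarithms and polynomial factors in the numbers of states and actions.*

| Paper | Opponent | Rewards | Guarantee |
|---|---|---|---|
| Zhou et al. (2026) | none | nonnegative, total $\le1$ | regret $O(\sqrt K)$ |
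| Li & Yang (2023) | self-play | expected bounded, signed | $O(1/\epsilon^2)$ episodes |
| Liu et al. (2026b) | hidden | in $[0,1/H]$ per step | regret $O(H^{3/2}\sqrt K)$ |
| Appel & Kosoy (2025) | hidden | nonnegative, values $\le1$ | regret $O(H\sqrt K)$ |
| This paper | hidden | expected bounded, signed | regret $\Theta(\min\{K,\sqrt{HK}\})$ |
| This paper | hidden | expected bounded, nonnegative | regret $\Theta(\min\{K^{2/3},\sqrt{HK}\})$ |

### 1.1. Related Work

**Dependence on Horizon.** Wang et al. (2020) and Zhang et al. (2021) reduced the dependence on $H$ in MDPs to logarithms. Li et al. (2022) and Zhang et al. (2022) removed it, and Zhou et al. (2026) did so with a near-optimal leading term. A factor $\sqrt H$ is necessary when transitions vary with the step (Domingues et al., 2021), but there the number of unknown parameters grows with $H$. Our constant-size games have three unknown parameters.

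**Games with a Hidden Opponent.** Xie et al. (2020) obtained $\sqrt K$ regret with observed opponent actions. With hidden actions, Tian et al. (2021) obtained $\mathrm{poly}(H)K^{2/3}$, and Liu et al. (2026a) adapted to the opponent's non-stationarity. The closest results are the $\sqrt K$ bounds of Appel & Kosoy (2025) and Liu et al. (2026b). The latter is $\tilde O(H^{3/2}S_{\rm tot}\sqrt{AK})$; in Table 1 we put $S_{\rm tot}=HS$ and divided rewards by $H$.

Both of those results allow step-dependent transitions, use Markov policies, and do not depend on the number of opponent actions. Our bounds use time-homogeneity, adapt within episodes, and depend polynomially on that number. Like theirs, our algorithm is not computationally efficient.

**Borrowed Techniques.** Treating candidate models as bettors follows Appel & Kosoy (2025). Liu et al. (2026b) mix candidate policies differently at each state and score them by Bellman residuals. We also use abstaining experts (Freund et al., 1997), a bias toward high-value models (T. Zhang, 2022), and matrix scaling (Sinkhorn, 1967). Quantile Bellman backups appear in offline learning (Lobo et al., 2023). Our use of them was suggested by the balanced query points of Chen et al. (2024).

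The lower bounds use the waiting state of Domingues et al. (2021), the bandit argument of Auer et al. (2002), repeated folding as in Telgarsky (2016), and cycles of prime length as in Stockmeyer & Meyer (1973).

## 2. Preliminaries

**Notations.** We write $[n]=\{1,\dots,n\}$, $y^+=\max\{y,0\}$, and $\Delta(\mathcal X)$ for the distributions on $\mathcal X$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

**Markov Game.** A game has $S$ states, $A$ learner actions, $B$ opponent actions, a horizon $H$ and an initial state $s_0$. At step $h$, the players draw $a_h$ and $b_h$ independently given the past. The learner receives $r_h\in[-1,1]$ with mean $r(s_h,a_h,b_h)$, and $s_{h+1}\sim P_{s_h,a_h,b_h}$. The reward and transition laws do not depend on $h$.

The learner knows $S,A,B,H,K$. It observes states, rewards and its own actions, but never $b_h$. The opponent may know the game, the algorithm and the entire past. Let $\iota=\ln(3SABHK)$.

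The Shapley operator is
$$\mathcal TU(s)=\max_{x\in\Delta(\mathcal A)}\min_{b}\sum_a x(a)\big[r(s,a,b)+P_{s,a,b}U\big].$$
It is monotone and commutes with adding constants, so it is nonexpansive in the sup norm. The Nash values satisfy $V_{H+1}=0$ and $V_h=\mathcal TV_{h+1}$. Put $v^*=V_1(s_0)$.

**Regret.** We study the expected regret against the Nash value,
$$\mathrm{Regret}(K)=Kv^*-\mathbb E\sum_{k=1}^K\sum_{h=1}^H r_h^k .$$

## 3. Reward Assumption

**Assumption 3.1** (Expected Boundedness). From every starting state and under every pair of policies, $\mathbb E\sum_{h=1}^H|r_h|\le1$.

Our upper bounds use this assumption. The games in our lower bounds satisfy more: their rewards are known and deterministic, and $\sum_h|r_h|\le1$ on every trajectory.

*Remark 3.2.* Li & Yang (2023) require the bound only over steps $h,\dots,H$, from states reachable at step $h$. Our upper bounds extend to that version by rescaling. Unreachable states can be made absorbing with zero reward, and every other state is reachable by step $S$. If $H\ge2S$, splitting an episode into halves gives Assumption 3.1 with constant $2$. If $H<2S$, it holds with constant $2S$.

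## 4. Technical Overview

A hidden opponent can make a homogeneous game look like an MDP whose transitions vary with time. This alone gives no lower bound. An opponent who can produce a bad transition at one step can produce it at every step, and then the Nash value falls with the learner's reward.

We need a game in which each of many opponent behaviors hurts the learner at only one time. We obtain it from a *clock*, a known subgame whose values change with the remaining time. The opponent selects an entry to the clock, and its best selection differs from one time to another. We make the selection for one unknown time slightly more costly. At other times the opponent gives up just enough reward to conceal the change. The learner then faces a bandit problem whose arms are times.

With signed rewards, a clock can separate about $H$ times by a constant margin. With nonnegative rewards, values are monotone in time, and our clock separates $m$ times by a margin of about $1/m$. These two cases give the two rates.

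For the upper bounds, we keep weights on candidate games and plan with an upper $p$-quantile of their Bellman backups. At every state, a fraction $p$ of the candidates then claims that the planned value is attainable, and these candidates bet on their claim. Learning costs about $\sqrt{K/p}$. Taking $p=1/(HS)$ preserves optimism and gives $\sqrt{HK}$. For nonnegative rewards we show that quantile planning loses only $O(pS^2\log H)$ over the whole episode. Balancing $\sqrt{K/p}$ against $pK$ gives $K^{2/3}$.

## 5. Algorithm

**Overview.** In each episode, the algorithm selects candidates of high value, plans with their quantiles, and reweights them according to their bets.

### 5.1. Quantile Planning

Let $\xi=1/(HK)$. Consider the tables $(r,P)$ of all games that satisfy Assumption 3.1. In the nonnegative case, keep only games with nonnegative rewards. Divide the parameter space into cubes of side $\xi/(S+1)$, and let $\Theta$ contain one such table from each cube that has one. Then
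$$d:=1+\ln|\Theta|=O(S^2AB\iota).$$

Write $\mathcal T_\theta$, $V_{\theta,h}$ and $v_\theta=V_{\theta,1}(s_0)$ for the operator and values of $\theta\in\Theta$. The representative $\theta^*$ of the true game approximates every $r(s,a,b)+P_{s,a,b}U$ with $\|U\|_\infty\le1$ to within $\xi$. In particular, $|v_{\theta^*}-v^*|\le H\xi=1/K$.

For a distribution $w^+$ on $\Theta$ and numbers $X_\theta$, define
$$Q_p(X_\theta)=\max\{y:\ w^+(X_\theta\ge y)\ge p\}.$$
Quantile planning computes
$$U_{H+1}=0,\qquad U_h(s)=\min\big\{1,\ Q_p\big(\mathcal T_\theta U_{h+1}(s)\big)\big\}.\tag{1}$$

### 5.2. Betting on the Plan

Suppose candidate $\theta$ recommends $x_\theta\in\Delta(\mathcal A)$ and the learner plays $\bar x$. We use the normalized importance weights
$$q_\theta(a)=\frac{x_\theta(a)/\bar x(a)}{\sum_{a'}x_\theta(a')/\bar x(a')}\in[0,1].\tag{2}$$
By Lemma A.2, $\bar x$ can be chosen so that the weighted average of $q_\theta(a)$ is $1/A$ for every $a$. We call such an $\bar x$ *balanced*.

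**Algorithm 1** (Quantile Betting)

**Input:** $\alpha,p\in(0,1]$. Set $\lambda=\alpha p/(288A)$, and let $w$ be uniform on $\Theta$. In each episode:

1. Choose $\tau\in\{v_\theta:\theta\in\Theta\}$ to maximize $\tau-\alpha/w(v_\theta\ge\tau)$. Put $\Theta^+=\{\theta:v_\theta\ge\tau\}$, $\pi=w(\Theta^+)$, $w^+=w(\cdot\mid\Theta^+)$ and $\eta=\alpha/(72\pi)$.
2. Compute $U$ by (1). Give every candidate wealth $Y_\theta=1$. A candidate is *frozen* once $Y_\theta\notin[1/2,2]$.
3. For $h=1,\dots,H$, with $u_h=U_h(s_h)$:
   - Let $\Theta_h$ be the set of unfrozen $\theta\in\Theta^+$ with $\mathcal T_\theta U_{h+1}(s_h)\ge u_h$.
   - For $\theta\in\Theta_h$, let $x_\theta^0$ attain the maximum in $\mathcal T_\theta U_{h+1}(s_h)$. Put $x_\theta(a)=(1-\xi)x_\theta^0(a)+\xi/A$.
   - Play $a_h\sim\bar x$, where $\bar x$ is balanced for $w(\cdot\mid\Theta_h)$. Compute $\delta_h=r_h+u_{h+1}-u_h$.
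   - For $\theta\in\Theta_h$, set
   $$\sigma_\theta=\frac{\lambda A(1+16\eta u_h)}{w(\Theta_h)}\,q_\theta(a_h),\qquad Y_\theta\leftarrow Y_\theta\exp(\sigma_\theta\delta_h/Y_\theta).$$
   - If the frozen candidates have $w$-mass at least $\pi p/2$, *halt*: stop betting and play arbitrarily for the rest of the episode.
4. Update $w(\theta)\propto w(\theta)\sqrt{Y_\theta}\,e^{\lambda v_\theta/2}$.

In the analysis, the factor $1+16\eta u_h$ cancels the squared changes in $u_h$, whose sum could be of order $H$. The concavity of the square root in Step 4 pays for halting.

## 6. Theoretical Guarantee

**Theorem 6.1** (Lower bounds). *Let $H\ge16$ and $K\ge1$. In each case below, for every learner there are a turn-based game with $A=2$ and a fixed Markov opponent that force the stated regret. The rewards are known and deterministic, and $\sum_h|r_h|\le1$ on every trajectory.*

*(a) With nonnegative rewards, $S=7$ and $B=6$,*
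$$\mathrm{Regret}(K)=\Omega\big(\min\{K^{3/5},\sqrt{HK}\}\big).$$

*(b) With nonnegative rewards and $S,B=O(\log^2H)$,*
$$\mathrm{Regret}(K)=\Omega\big(\min\{K^{2/3}\log^{-1/3}(2K),\sqrt{HK}\}\big).$$

*(c) With signed rewards and $S,B=O(\log^2H)$,*
$$\mathrm{Regret}(K)=\Omega\big(\min\{K,\sqrt{HK}\}\big).$$

**Theorem 6.2** (Upper bounds). *Under Assumption 3.1, Algorithm 1 with suitable $\alpha,p$ satisfies, against every opponent,*
$$\mathrm{Regret}(K)=O\big(\sqrt{S^3A^2B\,HK}\;\iota\big).$$
*If rewards are nonnegative, another choice of $\alpha,p$ gives*
$$\mathrm{Regret}(K)=O\big((S^4A^2B)^{1/3}K^{2/3}\,\iota\big).$$

*Remark 6.3.* Regret is always at most $2K$. The two theorems therefore match for all $H\ge16$ and $K$, up to $\mathrm{poly}(S,A,B,\iota)$ factors. Up to the same factors, average regret $\epsilon$ takes $H/\epsilon^2$ episodes with signed rewards and $\min\{H,1/\epsilon\}/\epsilon^2$ episodes with nonnegative rewards.

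A by-product of the proof shows that the cost comes from the fixed deadline.

**Proposition 6.4.** *Suppose instead that the episode ends independently with probability $1/H$ after each step, and that Assumption 3.1 holds for the sum over the whole episode. Then regret $O(\sqrt{S^3A^2BK}\,\iota)$ is achievable.*

Below we derive both theorems from four lemmas. The lemmas and Proposition 6.4 are proved in the appendices.

### 6.1. Clocks

Put $T=H-2$. A *clock* consists of:

- a turn-based time-homogeneous game with binary choices and deterministic rewards, whose absolute rewards sum to at most $1$ on every path of $H$ steps;
- a set $\mathcal C$ of entry states;
- a drift $\rho\in[0,1/H]$;
- distributions $z_1,\dots,z_T\in\Delta(\mathcal C)$.

Let $W_t(c)$ be the Nash value of the $t$-step game from $c$, and put
$$F_t(c)=W_t(c)-\rho t,\qquad D(t,t')=\langle z_t,F_{t'}-F_t\rangle .$$

**Definition 6.5.** Let $m\ge2$ and $0<\Gamma\le1$. A clock is an *$(m,\Gamma)$-clock* if there are marked times $t_1,\dots,t_m\in[T]$ such that $D(t,t_j)\ge0$ for all $t,j$, and the sets $I_j=\{t\in[T]:D(t,t_j)<\Gamma\}$ are pairwise disjoint.

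**Lemma 6.6.** *An $(m,\Gamma)$-clock yields $m$ turn-based games with fixed Markov opponents such that every learner has regret at least $\frac1{150}\min\{\Gamma K,\sqrt{mK}\}$ in one of them. The games have four more states than the clock, $A=2$ and $B=2|\mathcal C|$. They share a deterministic reward function with $\sum_h|r_h|\le1$, which is nonnegative if that of the clock is.*

**Lemma 6.7.** *For $H\ge16$, the following clocks exist.*

*(a) For $2\le m\le T$: an $(m,\frac1{1024m^2})$-clock with three states and nonnegative rewards.*

*(b) For $2\le m=2^n\le H/8$: an $(m,\frac1{32nm})$-clock with $O(n^2)$ states and nonnegative rewards.*

*(c) A $(T,\frac14)$-clock with $O(\log^2H)$ states and signed rewards.*

*Proof of Theorem 6.1.* Apply Lemma 6.6 to each clock. For (a), take $m=\min\{T,\max\{2,\lceil K^{1/5}\rceil\}\}$. For (b), let $L=\log_2(2K)$ and take the largest power of two with
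$$m\le\min\big\{H/8,\ 2\max\{1,(K/L^2)^{1/3}\}\big\}.$$
Then $n\le L$ and $m=O((K/L^2)^{1/3})$. Hence $\Gamma K=\Omega(K^{2/3}L^{-1/3})$, while $\sqrt{mK}=\Omega(\min\{\sqrt{HK},K^{2/3}L^{-1/3}\})$. Part (c) is immediate. ∎

### 6.2. Analysis of Quantile Betting

**Lemma 6.8.** *The following hold in every episode.*

*(a) If $p=1/(HS)$, then $\|U_h\|_\infty\le1$ for all $h$, and $U_1(s_0)\ge\tau$.*

*(b) If rewards are nonnegative and $p\le1/(2S)$, then $\|U_h\|_\infty\le1$ for all $h$, and $U_1(s_0)\ge\tau-2pS^2\ln(eH)$.*

**Lemma 6.9.** *Suppose that in every episode $\|U_h\|_\infty\le1$ for all $h$ and $U_1(s_0)\ge\tau-\omega$. Then*
$$\mathrm{Regret}(K)\le\frac{576Ad}{\alpha p}+2K\alpha\ln\frac9\alpha+K\omega .$$

*Proof of Theorem 6.2.* Take $\alpha=\sqrt{Ad/(pK\iota)}$, so that $\ln(9/\alpha)=O(\iota)$. Lemma 6.9 gives
$$\mathrm{Regret}(K)\le O\big(\iota\sqrt{S^2A^2BK/p}\big)+K\omega.\tag{3}$$
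If this $\alpha$ exceeds $1$, then (3) follows from the trivial bound $2K$.

For the first claim, use $p=1/(HS)$ and $\omega=0$. For the second, use $p=(A^2B/(S^2K))^{1/3}$ and $\omega=2pS^2\iota$. Both terms of (3) then have the claimed order. If this $p$ exceeds $1/(2S)$, then $K\omega\ge K$ and the claim is again trivial. ∎

## 7. Conclusion

Horizon-free learning at the usual rate does not extend from MDPs and self-play to games against a hidden opponent. With a fixed deadline, the minimax regret is $\min\{K,\sqrt{HK}\}$, and nonnegative rewards improve it to $\min\{K^{2/3},\sqrt{HK}\}$.

Three questions remain. We have not optimized the logarithms or the factors in $S,A,B$. The running time of Algorithm 1 is exponential in $S^2AB$. Finally, for nonnegative games of fixed size, we only know that the best horizon-free exponent lies between $3/5$ and $2/3$.

## A. Technical Lemmas

**Lemma A.1.** *The quantile $Q=Q_p(X)$ is monotone in $X$ and commutes with adding constants. It satisfies $w^+(X>Q)<p\le w^+(X\ge Q)$, and it minimizes $y\mapsto\mathbb E_{w^+}(X-y)^++py$.*

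*Proof.* The first claims follow from the definition, since $X$ takes finitely many values. The last function is convex. Its subdifferential at $Q$ is $[\,p-w^+(X\ge Q),\ p-w^+(X>Q)\,]$, which contains $0$. ∎

**Lemma A.2.** *For any distribution over finitely many $x_\theta\in\Delta(\mathcal A)$ with positive entries, there is a balanced $\bar x$ with positive entries.*

*Proof.* Let $J(y)=\mathbb E_\theta\ln\sum_ax_\theta(a)e^{y_a}$. This is at least $\max_ay_a$ minus a constant, so it attains a minimum on $\{\sum_ay_a=0\}$. At the minimizer, all its partial derivatives are equal. With $\bar x(a)\propto e^{-y_a}$, these derivatives are $\mathbb E_\theta q_\theta(a)$, and they sum to $1$. ∎

**Lemma A.3.** *Let $\bar v=\mathbb E_wv_\theta$. Step 1 of Algorithm 1 gives $\eta\le1/24$ and $\tau-72\eta\ge\bar v-\alpha\ln(9/\alpha)$.*

*Proof.* The maximum in Step 1 is $M=\tau-\alpha/\pi=\tau-72\eta$. Trying the smallest $v_\theta$ shows that $M\ge-1-\alpha\ge-2$. Hence $72\eta\le3$.

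Maximality also gives $w(v_\theta\ge M+y)\le\alpha/y$ for all $y>0$. Since $v_\theta\le1\le M+3$,
$$\bar v\le M+\int_0^3\min\{1,\alpha/y\}\,dy\le M+\alpha\ln(9/\alpha).\qquad∎$$

The next lemma is a counterpart, for games, of the horizon-truncation lemma of Zhou et al. (2026).

**Lemma A.4.** *Under Assumption 3.1 with nonnegative rewards, $0\le V_h-V_{h+1}\le S/(H+1-h)$.*

*Proof.* Since $\mathcal T0\ge0$ and $\mathcal T$ is monotone, all increments are nonnegative. By nonexpansiveness, $\|V_h-V_{h+1}\|_\infty\le\|V_i-V_{i+1}\|_\infty$ for $i\ge h$. Therefore
$$(H+1-h)\|V_h-V_{h+1}\|_\infty\le\sum_{i=h}^H\sum_s(V_i-V_{i+1})(s)=\sum_sV_h(s)\le S.\qquad∎$$

## B. Proofs for the Lower Bounds

### B.1. Proof of Lemma 6.6

Let $\epsilon=\min\{\Gamma,\sqrt{m/K}\}$. Note that $|F_t|\le2$.

**The games.** Divide the rewards of the clock by $32$ and add four states.

- At $s_0$, the learner either waits, receiving $\rho/64$ and staying, or moves to the *gate* with reward $0$.
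- The *sink* is absorbing with reward $0$.
- The *prize* pays $1/2$ and moves to the sink.
- The gate pays $0$. There the opponent chooses $(c,i)\in\mathcal C\times\{0,1\}$, and with probability $1/2$ the next state is $c$. Otherwise the next state is the prize with probability $f$, and the sink with probability $1-f$.

In game $j\in[m]$, we set $f=1$ if $i=1$. If $i=0$, we set
$$f=f_j(c):=\frac12+\frac{\epsilon-F_{t_j}(c)}{16}\in\Big[\frac38,\frac{11}{16}\Big].$$
The absolute rewards on any trajectory sum to at most $1/64+1/2<1$.

Say that the learner *selects* $t\in[T]$ if it leaves $s_0$ at step $H-1-t$. It has then waited $T-t$ times, and $t$ steps remain after the gate. With optimal play in the clock, the expected total reward for a given gate action is
$$\frac{T\rho}{64}+\frac{F_t(c)}{64}+\frac f4.\tag{4}$$
Let $v_0=T\rho/64+1/8$. In game $j$, selecting $t_j$ makes (4) at least $v_0+\epsilon/64$ for every opponent action. Hence
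$$v^*\ge v_0+\epsilon/64.\tag{5}$$

**The opponents.** Inside the clock, the opponent follows one minimax Markov policy, the same for all $j$. If the gate is reached at step $H$, it plays a fixed action $(c,1)$, whose outcome does not depend on $j$.

Suppose the learner selects $t$. Put $\mu_t=\frac12-\langle z_t,F_t\rangle/16\in[3/8,5/8]$. By Definition 6.5 and $\epsilon\le\Gamma$,
$$\langle z_t,f_j\rangle=\mu_t+\frac{\epsilon-D(t,t_j)}{16}\ \le\ \mu_t+\frac\epsilon{16}\mathbf 1\{t\in I_j\}=:\mu_{t,j}\le\frac{11}{16}.$$
The opponent draws $c\sim z_t$. Independently, it plays $i=1$ with the probability that raises the mean of $f$ to exactly $\mu_{t,j}$. The learner therefore sees entry $c$ with probability $z_t(c)/2$, the prize with probability $\mu_{t,j}/2$, and the sink otherwise.

By (4), selecting $t$ earns at most $v_0+\frac\epsilon{64}\mathbf 1\{t\in I_j\}$ in expectation. Selecting no $t\in[T]$ earns at most $1/64<v_0$. Let $N_j$ count the episodes in which the learner selects a time in $I_j$. With (5), the regret in game $j$ is at least
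$$\frac\epsilon{64}\big(K-\mathbb E_jN_j\big).\tag{6}$$

**Information.** Let $\mathbb P_0$ be the law of the learner's observations when $\mu_{t,j}$ is replaced by $\mu_t$. This law does not depend on $j$. The sets $I_j$ are disjoint, so some $j$ has $\mathbb E_0N_j\le K/m$.

The two environments differ only at the gate, for $t\in I_j$. For Bernoulli laws, $\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))$. The chain rule gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le\frac Km\cdot\frac12\cdot\frac{\epsilon^2/256}{55/256}\le\frac1{110}.$$
By Pinsker's inequality, $\mathbb E_jN_j\le K/2+K/\sqrt{220}\le0.57K$. So (6) is at least $\epsilon K/150$. ∎

### B.2. Proof of Lemma 6.7

**(a) A convex clock.** There are three states, all of them entries. State $c_0$ is absorbing with reward $0$. State $c_1$ is absorbing with reward $1/H$. State $c_2$ pays $0$ and moves to $c_1$ with probability $1/H$, staying otherwise. With $\gamma=1-1/H$,
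$$W_t(c_0)=0,\qquad W_t(c_1)=t/H,\qquad W_t(c_2)=\psi(t):=t/H-1+\gamma^t .$$
For real $t\in[1,H]$, we have $0\le\psi'(t)\le1/H$ because $-\gamma\ln\gamma\le1/H$. Also $\psi''(t)=\gamma^t\ln^2\gamma\ge1/(4H^2)$.

Take $\rho=1/(2H)$ and
$$z_t(c_2)=\tfrac12,\qquad z_t(c_1)=\tfrac12(1-H\psi'(t)),\qquad z_t(c_0)=\tfrac12H\psi'(t).$$
Then
$$D(t,t')=\tfrac12\big[\psi(t')-\psi(t)-\psi'(t)(t'-t)\big]\ge\frac{(t-t')^2}{16H^2}.$$
The marked times $t_j=j\lfloor T/m\rfloor$ are at least $H/(4m)$ apart. If $D(t,t_j)<1/(1024m^2)$, then $|t-t_j|<H/(8m)$. Hence the sets $I_j$ are disjoint.

**(b) A folding clock.** On $[0,1]$ define
$$g_1(y)=y-\tfrac12,\qquad g_{i+1}=|g_i|-2^{-i-1}.$$
By induction, $g_i$ is linear with slope $\pm1$ on each dyadic interval of length $2^{1-i}$, and it vanishes at the midpoint of that interval.

Divide $[0,1]$ into $m=2^n$ closed blocks of equal length. For $i\le n$, the function $g_i$ has a constant sign $\varsigma_{ij}\in\{\pm1\}$ inside block $j$. Put
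$$\Psi_j=\sum_{i=1}^n\big(|g_i|-\varsigma_{ij}g_i\big)\ge0.$$
This function vanishes on block $j$. Two different blocks lie in opposite halves of a dyadic interval of length $2^{1-i}$ for some $i\le n$, and $g_i$ has opposite signs on them. Hence
$$\Psi_j(y)\ge\frac1{2m}\quad\text{if $y$ is within $\tfrac1{4m}$ of the center of another block.}\tag{7}$$

We now realize these functions as values. Let $T'=T-n-1\ge3H/4$, $\rho=1/(4H)$ and $\kappa=\rho T'\in[1/8,1/4]$. Say that a state has *depth* $\ell$ and *profile* $\varphi$ if
$$W_t=\rho t+\kappa\,\varphi\big((t-\ell)/T'\big)\quad\text{for }\ell\le t\le\ell+T'.$$
Absorbing states with rewards $2\rho$ and $0$ have depth $0$ and profiles $y$ and $-y$. Add the following states, for $i=1,\dots,n$.

- $c_1^+$ pays $\rho$ and moves to the first absorbing state.
- $c_1^-$ pays $\rho+\kappa$ and moves to the second.
- $c_{i+1}^+$ pays $\rho$, and the learner chooses between $c_i^+$ and $c_i^-$.
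- $c_{i+1}^-$ pays $\rho+\kappa2^{-i}$, and the opponent chooses between $c_i^+$ and $c_i^-$.

By induction, $c_i^\pm$ has depth $i$ and profile $\pm g_i+1-2^{-i}$.

Precede each $c_i^\pm$, $i\le n+1$, by a chain of $n+1-i$ states that pay $\rho$. This gives an entry $\hat c_i^\pm$ of depth $n+1$ with the same profile. There are $O(n^2)$ states, and each path earns at most $2\rho H+2\kappa\le1$.

For $t\ge n+1$, put $y_t=(t-n-1)/T'$ and choose a block $j(t)$ that contains $y_t$. Let $z_t$ be uniform on the list of $2n$ entries
$$\big(\hat c_{i+1}^{+},\ \hat c_i^{-\varsigma_{i,j(t)}}\big)_{i\le n},$$
counted with multiplicity. The profiles in this list sum to $\Psi_{j(t)}$ plus a constant. So for $t,t'\ge n+1$,
$$D(t,t')=\frac\kappa{2n}\Psi_{j(t)}(y_{t'}).$$
Since $T'\ge2m$, we can choose $t_j$ with $y_{t_j}$ within $1/(4m)$ of the center of block $j$. Then $D(t,t_j)\ge0$. By (7), $D(t,t_j)\ge1/(32nm)$ unless $j=j(t)$.

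For $t\le n$, take $z_t=z_{n+1}$. Each of the first $n+1$ steps from an entry pays at least $\rho$, so $F_t\le F_{n+1}$. Thus $D(t,\cdot)\ge D(n+1,\cdot)$, and both requirements hold for these $t$ as well.

**(c) A periodic clock.** Let $n$ be the least integer with $n!\ge H$, and let $p_1,\dots,p_{2n}$ be the first $2n$ primes. Their sum is $O(n^2\log n)=O(\log^2H)$.

The entries are the pairs $(i,u)$ with $u\in\mathbb Z/p_i\mathbb Z$. State $(i,u)$ pays $0$ and moves to $(i,u-1)$. At $(i,1)$, the opponent may instead impose reward $-1/2$ and move to a refund state. That state pays $+1/2$ and leads to an absorbing state with reward $0$.

This option changes the total only when it is used at the last step. Hence
$$W_t(i,u)=-\tfrac12\mathbf 1\{u\equiv t\bmod p_i\}.$$
Take $\rho=0$, let $z_t$ be uniform on $\{(i,t\bmod p_i):i\le2n\}$, and mark every time. Then $D(t,t')$ is half the fraction of the primes $p_i$ that do not divide $t-t'$. If $0<|t-t'|<H\le n!$, fewer than $n$ primes divide $t-t'$. So $D(t,t')\ge1/4$ for $t\ne t'$. ∎

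## C. Proofs for the Upper Bounds

### C.1. Proof of Lemma 6.8

**(a)** By Lemma A.1, for each $(h,s)$ the candidates whose backup $\mathcal T_\theta U_{h+1}(s)$ exceeds the quantile have $w^+$-mass less than $1/(HS)$. So some $\theta\in\Theta^+$ exceeds it nowhere. Since $V_{\theta,h}\le1$, backward induction gives $U_h\ge V_{\theta,h}\ge-1$. In particular, $U_1(s_0)\ge v_\theta\ge\tau$.

**(b)** Clearly $0\le U_h\le1$. Expectations in this proof are over $\theta\sim w^+$.

Define vectors $L_h$ and numbers $M_h(\theta)\ge0$ by $L_{H+1}=0$, $M_{H+1}=0$, and
$$X_{h,s}(\theta)=V_{\theta,h}(s)-M_{h+1}(\theta),\qquad L_h(s)=Q_p(X_{h,s}),$$
$$M_h(\theta)=M_{h+1}(\theta)+\sum_s\big(X_{h,s}(\theta)-L_h(s)\big)^+ .$$
By construction,
$$V_{\theta,h}(s)\le L_h(s)+M_h(\theta).\tag{8}$$

We first show that $U_h\ge L_h$. If this holds at $h+1$, then (8) gives
$$\mathcal T_\theta U_{h+1}(s)\ge\mathcal T_\theta\big(V_{\theta,h+1}-M_{h+1}(\theta)\big)(s)=X_{h,s}(\theta).$$
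Taking quantiles and using $L_h\le1$ completes the induction.

Next consider the potential
$$\Phi_h=\mathbb EM_h+p\sum_sL_h(s)=\mathbb EM_{h+1}+\sum_s\Big[\mathbb E\big(X_{h,s}-L_h(s)\big)^++pL_h(s)\Big].$$
By Lemma A.1, $L_h(s)$ minimizes the bracket. Compare it with $y=L_{h+1}(s)+S/(H+1-h)$. Lemma A.4 and (8) give $X_{h,s}\le y$ for every $\theta$, so the bracket is at most $py$. Therefore
$$\Phi_h\le\Phi_{h+1}+\frac{pS^2}{H+1-h}.$$
Since $\Phi_{H+1}=0$, we get $\Phi_1\le pS^2\ln(eH)$.

Averaging (8) and using $V_{\theta,1}\ge0$ gives $L_1(s)\ge-\mathbb EM_1$. Thus $\Phi_1\ge(1-pS)\mathbb EM_1\ge\frac12\mathbb EM_1$. Averaging (8) at $s_0$ now yields
$$U_1(s_0)\ge L_1(s_0)\ge\tau-\mathbb EM_1\ge\tau-2pS^2\ln(eH).\qquad∎$$

### C.2. Proof of Lemma 6.9

Fix an episode and condition on the history before it. We write $\mathbb E$ for expectation over the episode and $\mathbb E_w$ for the average over candidates. Let $G=\sum_hr_h$, and let $\chi$ indicate that the algorithm halts in this episode.

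At every step where bets are placed, the frozen mass is below $\pi p/2$, so $w(\Theta_h)\ge\pi p/2$. By Lemma A.3, $0\le1+16\eta u_h\le2$. Since $\eta=4\lambda A/(\pi p)$ and $\bar x$ is balanced,
$$0\le\sigma_\theta\le\eta,\qquad\sum_{\theta\in\Theta_h}w(\theta)\sigma_\theta=\lambda(1+16\eta u_h).\tag{9}$$
Also $|\delta_h|\le3$.

**Step 1: the wealth of $\theta^*$.** Suppose $\theta^*\in\Theta_h$. Then $\ln Y_{\theta^*}$ changes by $q_{\theta^*}(a_h)\delta_h$ times a factor in $[0,2\eta]$ that is fixed before the step. Given the entire past, (2) yields
$$\mathbb E\big[q_{\theta^*}(a_h)\delta_h\big]=\frac{\sum_ax_{\theta^*}(a)\,\mathbb E[\delta_h\mid a_h=a]}{\sum_ax_{\theta^*}(a)/\bar x(a)}.$$
The denominator is at least $1$. The opponent's mixed action does not depend on $a_h$, so
$$\sum_ax^0_{\theta^*}(a)\,\mathbb E[\delta_h\mid a_h=a]\ge\mathcal T_{\theta^*}U_{h+1}(s_h)-\xi-u_h\ge-\xi .$$
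The numerator is therefore at least $-4\xi$. Each step changes $\ln Y_{\theta^*}$ by at least $-8\eta\xi\ge-\xi$ in expectation. At the end of the episode,
$$\mathbb E\ln Y_{\theta^*}\ge-H\xi=-1/K.\tag{10}$$

**Step 2: the average wealth.** For $\theta\in\Theta_h$ we have $|\sigma_\theta\delta_h/Y_\theta|\le6\eta\le1$. Since $e^z\le1+z+z^2$ for $|z|\le1$, the wealth $Y_\theta$ increases by at most $\sigma_\theta(\delta_h+2\eta\delta_h^2)$. By (9), $\mathbb E_wY$ increases by at most
$$\lambda\big[(1+16\eta u_h)\delta_h+4\eta\delta_h^2\big].$$

Let $\phi(u)=u+8\eta u^2$. Then
$$(1+16\eta u_h)(u_{h+1}-u_h)=\phi(u_{h+1})-\phi(u_h)-8\eta(u_{h+1}-u_h)^2,$$
$$4\eta\delta_h^2\le8\eta|r_h|+8\eta(u_{h+1}-u_h)^2 .$$
The squared terms cancel, so the increase is at most
$$\lambda\big[r_h+24\eta|r_h|+\phi(u_{h+1})-\phi(u_h)\big].$$

Sum this over the steps where bets are placed. The first value of $\phi$ is at least $u_1$. The last is at most $2\chi$, because $u_{H+1}=0$. By Assumption 3.1, $\mathbb E\sum_h|r_h|\le1$, and the rewards after a halt have conditional expected sum at least $-1$. Hence
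$$\mathbb E\big[\mathbb E_wY-1\big]\le\lambda\big(\mathbb EG-u_1+24\eta+3\,\mathbb E\chi\big).\tag{11}$$

**Step 3: the normalizer.** Put $\bar v=\mathbb E_wv_\theta$ and $\beta_\theta=e^{\lambda(v_\theta-\bar v)/2}$. The new weights are $w(\theta)\sqrt{Y_\theta}\,\beta_\theta/Z$, where
$$2Z=\mathbb E_wY+\mathbb E_w\beta^2-\mathbb E_w\big(\sqrt Y-\beta\big)^2 .$$
The values $v_\theta$ lie in $[-1,1]$, so $\mathbb E_w\beta^2\le1+\lambda^2$.

Since $\lambda\le1/288$, we have $|\beta_\theta-1|\le0.01$. A frozen candidate has $|\sqrt{Y_\theta}-1|\ge0.29$, and thus $(\sqrt{Y_\theta}-\beta_\theta)^2\ge1/16$. It follows that
$$\mathbb E_w\big(\sqrt Y-\beta\big)^2\ge\frac{\pi p}{32}\chi=\frac{\lambda A}{8\eta}\chi\ge3\lambda\chi .$$
This cancels the last term of (11). Using $\ln Z\le Z-1$, the hypothesis $u_1\ge\tau-\omega$, and Lemma A.3,
$$\mathbb E[2\ln Z]\le\lambda\big(\mathbb EG-\bar v+\alpha\ln(9/\alpha)+\omega+\lambda\big).\tag{12}$$

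**Step 4: summing over episodes.** In one episode, $2\ln w(\theta^*)$ changes by
$$\ln Y_{\theta^*}+\lambda(v_{\theta^*}-\bar v)-2\ln Z .$$
Its total change over $K$ episodes is at most $2\ln|\Theta|$. Take expectations and apply (10) and (12). The terms $\bar v$ cancel, which leaves
$$2\ln|\Theta|\ge-1+\lambda\Big(Kv_{\theta^*}-\mathbb E\sum_kG^k\Big)-\lambda K\big(\alpha\ln(9/\alpha)+\omega+\lambda\big).$$
Finally, $Kv_{\theta^*}\ge Kv^*-1$ and $\lambda\le\min\{1,\alpha\ln(9/\alpha)\}$. Therefore
$$\mathrm{Regret}(K)\le\frac{2d}\lambda+2K\alpha\ln\frac9\alpha+K\omega ,$$
which is the claim. ∎

### C.3. Proof of Proposition 6.4

Replace $P_{s,a,b}U$ by $(1-1/H)P_{s,a,b}U$ in every Shapley operator, and build $\Theta$ from the games that satisfy the modified assumption. Each $\mathcal T_\theta$ is now a contraction whose fixed point $V_\theta$ is the Nash value. Again $|v_{\theta^*}-v^*|\le H\xi$.

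Take $p=1/S$. In place of (1), use at every step the fixed point $U$ of
$$U\mapsto\big(\min\{1,Q_p(\mathcal T_\theta U(s))\}\big)_s .$$
This map is a contraction by Lemma A.1. Set $u_{h+1}=0$ if the episode ends after step $h$.

A union bound over the $S$ states gives some $\theta\in\Theta^+$ with $\min\{1,\mathcal T_\theta U\}\le U$. The map $\min\{1,\mathcal T_\theta(\cdot)\}$ is a monotone contraction with fixed point $V_\theta$. Iterating it gives $U\ge V_\theta$. Hence $\|U\|_\infty\le1$ and $U(s_0)\ge\tau$.

The proof of Lemma 6.9 now applies with $\omega=0$. The episode length enters it only in (10), which still holds by optional stopping because the increments are bounded and the expected length is $H$. Equation (3) with $p=1/S$ gives the result. ∎
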